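\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\bias}{\textup{bias}}
\newcommand{\speedup}{\textup{speedup}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathbb P}

\begin{document}

\title[Limits of ParRep]{Limits on the accuracy and speedup of the parallel replica method for finite Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The parallel replica method gives correct equilibrium averages if the
quasistationary distribution of each metastable set is reached exactly.
Its bias is studied here without that idealization, for finite Markov
chains. With exact dephasing and any $\delta>0$, there are arbitrarily
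metastable nonreversible chains on which every choice of parameters gives
$\bias+1/\speedup\ge1-\delta$. For reversible chains with exact dephasing,
the worst-case bias is found exactly. In that setting, with $N$ replicas,
$m\ge3$ sets and degree of metastability $R\ge\log(m/\delta)$, the best
speedup that can be guaranteed at small bias $\delta$ has order
$\min\{N,R/\log(m/\delta)\}$. For reversible chains dephased by rejection
sampling from the current position, a bias bound uniform in $N$ holds when
the dephasing and decorrelation times are equal. It fails for any two
unequal times larger than one.
\end{abstract}

\maketitle

\section{Introduction}

The subject of this article is the systematic error of the parallel replica
method, or ParRep, when it is used to compute equilibrium averages. ParRep
follows a Markov chain until the chain has stayed in one metastable set for
a time $T_{corr}$. It then treats the chain as a sample of the
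quasistationary distribution (QSD) of that set, prepares $N$ such samples in
a {\em dephasing} step, and runs them in parallel until one escapes. The
method originates with Voter~\cite{voter}. It was interpreted through QSDs
in~\cite{lebris} and adapted to discrete time in~\cite{als}.

Aristoff~\cite{aristoff} extended ParRep to equilibrium averages and proved
consistency under two idealizations: dephasing samples the QSD exactly, and
the chain reaches the QSD exactly in time $T_{corr}$. His theorem needs no
reversibility, which makes the method attractive for driven systems whose
equilibrium is unknown. The error caused by dropping the idealizations was
left open there.

The error estimates available for ParRep treat a single visit to a single
set. Le Bris, Leli\`evre, Luskin and Perez~\cite{lebris} and Simpson and
Luskin~\cite{simpson} estimate the error in the exit event of a diffusion.
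The bounds of~\cite{simpson} include inexact dephasing and grow with $N$.
Closest to the present work, Wang, Plech\'a\v c and
Aristoff~\cite[Theorem~8]{wang} bound the error that one visit contributes
to an equilibrium average by a multiple of the total variation distance to
the QSD, and they too defer the error in the long time limit. For the
related problem of mean reaction times between two sets, the error of
replacing an entrance distribution by a QSD is analyzed in~\cite{baudel}.
The efficiency of ParRep is commonly measured by the degree of metastability
$R$, the ratio of the exit time to the local relaxation time;
see~\cite{aristoff,blassel}.

Three examples are constructed below, together with upper bounds, to show
how far the theorem of~\cite{aristoff} extends for finite chains. The first
shows that it has no approximate version in terms of the distance to the QSD
alone. Even with exact dephasing, arbitrarily large $R$, and arbitrarily
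fast convergence to the QSD, every choice of parameters that gives a small
bias may give almost no speedup. This chain is nonreversible, and
necessarily so. For reversible chains with exact dephasing and $m$ sets,
each with a small local error $\eps$, the worst possible bias is about
$\tanh(m\eps/4)$, whatever the barrier heights. The second example shows
that this is sharp, and that the best guaranteed speedup at bias $\delta$
falls short of $R$ by a factor of order $\log(m/\delta)$.

For reversible chains both idealizations can be removed. If dephasing is
done by rejection sampling from the current position, for the same length of
time as decorrelation, a cancellation makes the bias bound independent of
$N$. The third example shows that any mismatch between the two times can
destroy this bound. In particular, dephasing for {\em longer} can raise the
bias from nearly zero to nearly one.

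Notation is fixed in Section~\ref{sec:QSD}. The algorithm is recalled in
Section~\ref{sec:ParRep}, where the results are stated. The examples are
described in Section~\ref{sec:examples}, and Section~\ref{sec:conclude}
discusses the scope of the results. All proofs are in the Appendix.

\section{Notation and the quasistationary distribution}\label{sec:QSD}

Let $(X_n)$ be an irreducible Markov chain on a finite set $\Omega$, with
transition matrix $P$ and equilibrium distribution $\mu$. Measures are row
vectors, functions are column vectors, and
$\|\xi-\xi'\|=\max_E|\xi(E)-\xi'(E)|$. The metastable sets form a collection
${\mathcal S}$ of $m\ge1$ disjoint nonempty proper subsets of $\Omega$.

The following objects depend on $S\in{\mathcal S}$, which is shown as a
subscript only when needed. Let $Q$ be the restriction of $P$ to
$S\times S$. It is assumed that some power of $Q$ has positive entries. The
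QSD is then the unique probability vector $\nu$ with $\nu Q=\lambda\nu$ for
some $\lambda\in(0,1)$. Put
\begin{equation*}
p=1-\lambda,\qquad k=\one-Q\one,\qquad h_n=Q^n\one,\qquad
\nu_{x,n}=\frac{Q^n(x,\cdot)}{h_n(x)}.
\end{equation*}
Thus $k(x)$ is the probability of leaving $S$ from $x$ in one step, and
$\nu_{x,n}$ is the law after $n$ steps from $x$, given no exit.

\begin{definition}
The local errors of $S$ at time $n$ are
\begin{equation*}
d(n)=\max_{x,y\in S}\|\nu_{x,n}-\nu_{y,n}\|,\qquad \eps(n)=\lambda^{-n}d(n).
\end{equation*}
The local relaxation time $\ell$ is the least real number $\ell\ge1$ such
that $d(n)\le e^{1-n/\ell}$ for all $n\ge0$. Let
$\Phi=\PP_\mu(X_1\notin S\,|\,X_0\in S)$. The chain is called
{\em $R$-metastable} if ${\mathcal S}$ is a partition of $\Omega$ and
$\ell\max\{p,\Phi\}\le1/R$ for every $S\in{\mathcal S}$.
\end{definition}

Since $\nu$ is a mixture of the $\nu_{x,n}$, the distance
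$\max_x\|\nu_{x,n}-\nu\|$ lies between $d(n)/2$ and $d(n)$. The factor
$\lambda^{-n}$ is close to one when $np$ is small. The times $1/p$ and
$1/\Phi$ are the mean exit time from the QSD and the mean length of a visit
at equilibrium.

\section{The ParRep algorithm and its limits}\label{sec:ParRep}

The parameters are positive integers $N$, $T_{poll}$, $T_{corr}$ and
$T_{phase}$. The last two may depend on $S$. Both count positions of a
trajectory, including the initial one, so the corresponding numbers of
transitions are
\begin{equation*}
t=T_{corr}-1,\qquad s=T_{phase}-1.
\end{equation*}
Fix $f:\Omega\to{\mathbb R}$. To {\em count} a transition $y\to y'$ means to
add $1$ to the clock $T_{sim}$ and $f(y')$ to the sum $f_{sim}$.

\begin{algorithm}[\cite{aristoff}]\label{alg}
Starting from $T_{sim}=f_{sim}=0$, repeat these steps.
\begin{itemize}
\item {\bf Decorrelation Step.} Run the chain from its current position,
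counting each transition, until the last $T_{corr}$ positions of this run
lie in one set $S\in{\mathcal S}$. Call the final position $x$.
\item {\bf Dephasing Step.} Draw $N$ independent points from a law $\xi_x$.
In {\em exact dephasing}, $\xi_x=\nu$. In {\em rejection dephasing},
$\xi_x=\nu_{x,s}$; that is, trajectories of $s$ steps are started at $x$,
and those which leave $S$ are discarded.
\item {\bf Parallel Step.} Run independent replicas from these points. Order
the transitions $X^j_n\to X^j_{n+1}$, where $j$ is the replica,
lexicographically by $(\lfloor n/T_{poll}\rfloor,j,n)$. Count them up to and
including the first which leaves $S$. Its endpoint becomes the current
position.
\end{itemize}
\end{algorithm}

Wall clock time is measured as in~\cite{aristoff}. A transition in the
Decorrelation Step costs $1$, a Dephasing Step costs $T_{phase}$, and a
Parallel Step which ends in the $M$th polling interval costs $MT_{poll}$. By
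Lemma~\ref{Llimit} below, $f_{sim}/T_{sim}\to\hat\mu(f)$ almost surely for a
probability measure $\hat\mu$ which does not depend on $f$ or on the initial
position. Define
\begin{equation*}
\bias=\|\hat\mu-\mu\|,\qquad
\speedup=\lim\frac{T_{sim}}{\text{wall clock time}}.
\end{equation*}
The idealizations of~\cite{aristoff} correspond to exact dephasing and
$\eps(t)=0$. The first result shows that a small $\eps(t)$ is no substitute.

\begin{theorem}\label{Tnonrev}
Let $R\ge1$ and $\delta\in(0,1)$. Consider $R$-metastable chains with three
sets which satisfy
\begin{equation}\label{fast}
\sum_{S\in{\mathcal S}}\sum_{n\ge1}\eps_S(n)\le\delta.
\end{equation}
\begin{itemize}
\item[(a)] There is such a chain on which, with exact dephasing, every
choice of parameters gives
\begin{equation*}
\bias+\frac1{\speedup}\ge1-\delta.
\end{equation*}
\item[(b)] For every choice of parameters there is such a chain with
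$\bias\ge1-\delta$. This holds for exact dephasing, and also for rejection
dephasing if $N\ge2$.
\end{itemize}
\end{theorem}

Serial simulation has bias $0$ and speedup $1$, so on the chain in (a) no
tuning improves on it by more than $\delta$ in this measure. Reversible
chains behave differently.

\begin{theorem}\label{Tbias}
Let dephasing be exact, let $\eps_1,\ldots,\eps_m\in(0,1)$, and put
$\Lambda=\prod_{i=1}^m(1-\eps_i)$. If the chain is reversible and its sets
satisfy $\eps_{S_i}(t_{S_i})\le\eps_i$, then
$\Lambda\le\hat\mu/\mu\le1/\Lambda$ on $\Omega$ and
\begin{equation}\label{worst}
\bias\le\frac{1-\sqrt\Lambda}{1+\sqrt\Lambda}.
\end{equation}
For any parameters with $T_{corr}\ge2$ in each set, the supremum of the bias
over all such chains equals the right hand side of~\eqref{worst}.
\end{theorem}

\begin{theorem}\label{Tspeed}
Let $m\ge3$, $R\ge4$, $0<\delta\le1/100$, and $L=\log(m/\delta)$.
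\begin{itemize}
\item[(a)] There is a reversible $R$-metastable chain with $m$ sets on
which, with exact dephasing, every choice of parameters with
$\bias\le\delta$ gives
\begin{equation*}
\speedup\le\min\{N,\,C(1+R/L)\}.
\end{equation*}
Here $C$ is a universal constant.
\item[(b)] On every reversible $R$-metastable chain with $m$ sets, exact
dephasing with $T_{corr}=T_{phase}=\lceil4\ell L\rceil+1$ and $T_{poll}=1$
gives
\begin{equation*}
\bias\le\delta,\qquad \speedup\ge\left(\frac1N+\frac{20L}R\right)^{-1}.
\end{equation*}
The same holds for rejection dephasing if $L$ is replaced throughout by
$\log(m\max_S\ell_S/\delta)$.
\end{itemize}
\end{theorem}

The last theorem uses neither idealization.

\begin{theorem}\label{Treject}
Consider reversible chains and rejection dephasing.
\begin{itemize}
\item[(a)] If $T_{phase}=T_{corr}$ in every set, then for all $N$ and
$T_{poll}$,
\begin{equation*}
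\bias\le2\sum_{S\in{\mathcal S}}\sum_{n\ge t_S}\eps_S(n).
\end{equation*}
\item[(b)] If in addition $T_{poll}=1$ and $Q^t$ has positive entries for
every set, then $\bias\to0$ as $N\to\infty$ with the other parameters fixed.
\item[(c)] Let $T_{phase}\ne T_{corr}$, both at least $2$, and let
$\delta\in(0,1)$. There is a reversible chain with three sets which
satisfies~\eqref{fast} and has $\bias\ge1-\delta$ for $T_{poll}=1$ and all
sufficiently large $N$.
\end{itemize}
\end{theorem}

Two comments may help to interpret these statements.

\begin{itemize}
\item {\bf The role of reversibility.} A rare exit can lead to a set of
large equilibrium mass, so its probability must be correct up to a small
{\em relative} error. Such control comes from total variation convergence of
the time-reversed chain (Lemma~\ref{Lreverse}). In fact the upper bounds of
Theorem~\ref{Tbias} are proved for every chain, with $\eps$ computed from
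the reversed matrix $P^*(x,y)=\mu(y)P(y,x)/\mu(x)$. They therefore hold as
stated if $P^*$ is obtained from $P$ by a relabeling of states that
preserves each set, such as a reversal of velocities.

\item {\bf The number of replicas.} In~\cite{simpson}, where dephasing
starts from a prescribed distribution, the growth of the error bounds with
$N$ is offset by a dephasing time of order $\log N$.
Theorem~\ref{Treject}(a) needs no such allowance. In the setting of
Theorem~\ref{Treject}(b), enough replicas remove the bias however large the
local errors are, while the bias under exact dephasing does not depend on
$N$. That limit uses $N$ large compared with the numbers
$1/\nu_{x,t}(k)$, so it is not a statement about efficiency.
\end{itemize}

\section{Examples}\label{sec:examples}

\subsection{Example 1: A long climb}

This example is built from the winning streak chain, the standard example of
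a chain which mixes much faster than its time reversal~\cite{levin}. On
$S_1=\{0,\ldots,K\}$ let
\begin{equation*}
W(x,\min\{x+1,K\})=\kappa,\qquad W(x,0)=1-\kappa.
\end{equation*}
Add two states $u,v$, and let ${\mathcal S}=\{S_1,\{u\},\{v\}\}$. From
$x\in S_1$ the chain moves according to $W$ with probability
$\lambda=1-\eta$. With probability $\eta$ it leaves, going to $v$ if $x=K$
and to $u$ otherwise. Put $q=(\kappa\lambda)^K$. The states $u$ and $v$ jump
to $0$ with probabilities $\eta/\gamma$ and $\eta q/\beta$ respectively, and
otherwise stay put. The parameters are chosen in the Appendix.

To reach $v$, the true chain must survive in $S_1$ during a climb of $K$
steps. The QSD is conditioned on survival, so it does not carry this factor
$\lambda^K$. As a result ParRep with exact dephasing visits $v$ far too
often, unless $T_{corr}$ is so large that Parallel Steps in $S_1$ almost
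never occur. This leads to Theorem~\ref{Tnonrev}.

\subsection{Example 2: A ratchet}

Consider a birth and death chain, hence a reversible one, on the path
\begin{equation*}
b_0,\ a_1,\ b_1,\ \ldots,\ a_n,\ b_n,\ a_{n+1},
\end{equation*}
with $S_i=\{a_i,b_i\}$ for $1\le i\le n$. For such $i$, the state $a_i$
moves right with probability $\alpha_i(1-r_i)$ and left with probability
$(1-\alpha_i)(1-r_i)$, while $b_i$ moves in each direction with probability
$\eta$. The endpoints $b_0$ and $a_{n+1}$ move to their neighbors with
probabilities $\eta_0$ and $\eta_1$. All remaining probability is holding.

For small $\eta$, the QSD of $S_i$ is concentrated at $b_i$. A trajectory
still at $a_i$ at the end of a Decorrelation Step is therefore pushed to the
right by exact dephasing. Every set pushes in the same direction, and the
errors multiply along the path. This gives the sharpness in
Theorem~\ref{Tbias}, as well as Theorem~\ref{Tspeed}(a).

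\subsection{Example 3: A timed exit}

Given $t\ge1$, let $S_1=\{b,0,1,\ldots,t+1\}$ and
${\mathcal S}=\{S_1,\{u\},\{v\}\}$. Put $\kappa=\delta/24$ and, for small
$\omega>0$, assign the weights
\begin{equation*}
\pi(b)=\pi(u)=1,\qquad\pi(v)=\delta,\qquad
\pi(j)=\omega^{t+3-j}\quad(0\le j\le t+1).
\end{equation*}
Each of the moves
\begin{equation*}
0\to0,\qquad0\to v,\qquad j\to j+1\quad(0\le j\le t),\qquad t+1\to u
\end{equation*}
has probability $\kappa$. The moves $j\to j-1$, $1\le j\le t+1$, have
probability $\kappa\omega$. From each numbered state the remaining
probability goes to $b$. Finally $P(b,u)=\omega$, the other moves out of
$b,u,v$ are fixed by detailed balance with respect to $\pi$, and these three
states otherwise stay put.

From state $1$, an exit at step $t+1$ has probability bounded away from zero
as $\omega\to0$, but an exit at any other fixed step has probability
$O(\omega)$. If a Decorrelation Step ends at $1$ and $s=t$, one of the first
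few replicas exits at once. If $s\ne t$, about $1/\omega$ replicas get a
turn, which is enough to find the rare exit to $v$. This leads to
Theorem~\ref{Treject}(c).

\section{Conclusion}\label{sec:conclude}

Fast convergence to the QSD justifies ParRep for equilibrium averages of
reversible chains, provided that the local error is small compared with
$1/m$ and dephasing is exact or suitably matched to decorrelation. Without
reversibility it is not a sufficient justification. With exact dephasing,
fast convergence of the time-reversed chain is sufficient in all cases.

The lower bounds concern Algorithm~\ref{alg} with given sets and with
parameters fixed during the run. They do not apply to every parallel
algorithm. The upper bounds are proved for finite chains, although they do
not involve the number of states. Rejected trajectories are not charged in
the wall clock convention of~\cite{aristoff}. Dephasing by the Fleming--Viot
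process, which produces dependent samples, is not treated here.

\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{\Alph{section}}

The measures $\mu$ and $\hat\mu$ are first written in a common form. The
upper bounds are then derived, and finally the examples are analyzed.

\subsection{The limit of ParRep}

Let $\Gamma$ be the union of the metastable sets. For $x,y\in\Gamma$, let
$U(x,y)$ be the expected number of counted transitions starting at $y$ in a
Parallel Step, given that the preceding Decorrelation Step ended at $x$.
This is zero unless $x$ and $y$ lie in the same set.

\begin{lemma}\label{Lpar}
The expected number of counted transitions $y\to y'$ in this Parallel Step
is $U(x,y)P(y,y')$, and $Uk=\one$. Moreover,
\begin{equation}\label{U}
U(x,\cdot)=\sum_{n\ge0}c_n(x)\,\xi_xQ^n,\qquad
0<c_n(x)\le\sum_{j=0}^{N-1}(1-\xi_x(k))^j.
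\end{equation}
In particular $c_n(x)\xi_x(k)\le1$. If $T_{poll}=1$, the upper bound is an
equality for $n=0$, and $c_n(x)\le N(1-\xi_x(k))^{N-1}$ for $n\ge1$. With
exact dephasing, $U(x,\cdot)=\nu/p$.
\end{lemma}

\begin{proof}
The transition $X^j_n\to X^j_{n+1}$ is counted exactly when two events
occur. Replica $j$ must lie in $S$ at times $0,\ldots,n$, and the other
replicas must stay in $S$ during all their transitions that come earlier in
the order. The second event is independent of replica $j$. Let $c_n(x)$ be
the sum of its probabilities over $j$. This gives the first claim and the
formula for $U$.

The first transitions of replicas $1,\ldots,j-1$ always come earlier. If
$T_{poll}=1$, they are the only earlier ones when $n=0$, while for $n\ge1$
the first transitions of all replicas come earlier. The statements about
$c_n$ follow. Exactly one counted transition leaves $S$, so $Uk=\one$. If
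$\xi_x=\nu$, then $U(x,\cdot)$ is a multiple of $\nu$, and $\nu(k)=p$.
\end{proof}

Let $\sigma$ be the number of transitions in a Decorrelation Step. It has
finite mean by irreducibility. For $y\in S\in{\mathcal S}$, $x\in\Gamma$ and
$y'\in\Omega$, define
\begin{align*}
A(y,x)&=\sum_{z\notin S}P(y,z)\,\PP_z(X_\sigma=x),\\
B(y,y')&=P(y,y')+\sum_{z\notin S}P(y,z)\,
{\mathbb E}_z\sum_{n=1}^\sigma 1_{X_n=y'}.
\end{align*}
On each $S$ define positive and nonnegative measures, respectively, by
\begin{equation*}
w=(\mu|_S)Q^t,\qquad
\chi(x)=\PP(X_{-t-1}\notin S,\ X_{-t},\ldots,X_0\in S,\ X_0=x),
\end{equation*}
where $(X_n)_{n\in{\mathbb Z}}$ is stationary. Regard both as measures on
$\Gamma$. For a reversible chain, reading the trajectory backwards gives
\begin{equation}\label{rev}
w(x)=\mu(x)h_t(x),\qquad
\chi(x)=\mu(x)\,Q^tk(x)=\mu(x)h_t(x)\,\nu_{x,t}(k).
\end{equation}
A {\em cut} is a division of $\Gamma$ into two nonempty unions
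$\Gamma_1,\Gamma_2$ of metastable sets.

\begin{lemma}\label{Ltrue}
One has $wB=\mu$ and $wA=\chi$. For every cut,
\begin{equation}\label{cut}
(w|_{\Gamma_1})A\one_{\Gamma_2}=(w|_{\Gamma_2})A\one_{\Gamma_1}>0.
\end{equation}
\end{lemma}

\begin{proof}
Call time $n$ {\em settled in $S$} if $X_{n-t},\ldots,X_n\in S$. (Such times
also underlie the renewal description in~\cite{agarwal}.) Then $w(y)$ is the
probability that $0$ is settled and $X_0=y$. Each set has infinitely many
settled times in both directions, almost surely.

Suppose $0$ is settled in $S$ and $X_0=y$. If $X_1\in S$, the next settled
time is $1$. Otherwise it is the end of a Decorrelation Step started at
$X_1$. So $B(y,y')$ is the expected number of visits to $y'$ from time $1$
through the next settled time. Decomposing $\{X_0=y'\}$ according to the
last negative settled time, and using stationarity, gives $\mu=wB$. In the
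same way, $wA(x)$ is the probability that $X_0=x$ and that $0$, but not
$-1$, is settled in the set containing $x$. This is $\chi(x)$.

The left side of~\eqref{cut} is the frequency with which a settled time in
$\Gamma_1$ is followed by one in $\Gamma_2$. Such changes occur almost
surely, so by stationarity their frequency is positive. They alternate with
changes in the other direction, so the two frequencies are equal.
\end{proof}

The next lemma shows that relative errors accumulate at most once per set.
It is a variant, proved by a cut argument, of the entrywise perturbation
bound of O'Cinneide~\cite{ocinneide}; see also~\cite{thiede}.

\begin{lemma}\label{Llimit}
The stochastic matrix $UA$ has a stationary vector $\hat\chi$, unique up to
scale. Put $\hat w=\hat\chi U$, and choose the scale so that
$\hat wB\one=1$. Then the limits defining $\hat\mu$ and the speedup exist,
and
\begin{equation*}
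\hat\mu=\hat wB,\qquad\hat\chi=\hat wA.
\end{equation*}
Let $\rho=\hat w/w$, with minimum $\rho_-$ and maximum $\rho_+$ on $\Gamma$.
Then:
\begin{itemize}
\item[(i)] $\rho_-\le\hat\mu/\mu\le\rho_+$, $\rho_-\le1\le\rho_+$, and
$\hat\chi\le\rho_+\chi$;
\item[(ii)] the intervals $[\min_S\rho,\max_S\rho]$, $S\in{\mathcal S}$,
cover $[\rho_-,\rho_+]$;
\item[(iii)] with $z=\rho_-/\rho_+$, one has
$\bias\le(1-\sqrt z)/(1+\sqrt z)\le1-z$.
\end{itemize}
\end{lemma}

\begin{proof}
The endpoints of successive Decorrelation Steps form a Markov chain with
matrix $UA$. By~\eqref{U}, $U$ is positive on each $S\times S$. Hence a
closed class which meets $S$ contains the support of $A(y,\cdot)$ for every
$y\in S$. By~\eqref{cut} it meets every set, and so there is only one closed
class.

A cycle from the endpoint $x$ to the next endpoint adds $UBf(x)$ to
$f_{sim}$ and $UB\one(x)$ to $T_{sim}$ on average, and its wall clock time
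has finite mean. The cycles starting from a given $x$ are independent and
identically distributed. The strong law of large numbers gives the limits
and $\hat\mu=\hat wB$. Also $\hat wA=\hat\chi UA=\hat\chi$. Since $A$ and
$B$ are nonnegative, Lemma~\ref{Ltrue} gives (i).

If (ii) failed, there would be a cut with
$\max_{\Gamma_1}\rho<\min_{\Gamma_2}\rho$. By~\eqref{cut},
\begin{equation*}
(\hat w|_{\Gamma_1})A\one_{\Gamma_2}<(\hat w|_{\Gamma_2})A\one_{\Gamma_1}.
\end{equation*}
But $\hat w|_{\Gamma_i}=(\hat\chi|_{\Gamma_i})U$, so these are the two
stationary flows of $UA$ across the cut, which are equal.

For (iii) assume $z<1$. The bias is the $\mu$-average of
$(\hat\mu/\mu-1)^+$. Bounding this convex function by its chord on
$[\rho_-,\rho_+]$ gives
\begin{equation*}
\bias\le\frac{(\rho_+-1)(1-\rho_-)}{\rho_+-\rho_-}
=\frac{1+z-z\rho_+-1/\rho_+}{1-z}\le\frac{(1-\sqrt z)^2}{1-z}.\qedhere
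\end{equation*}
\end{proof}

\subsection{Proofs of the upper bounds}

\subsubsection{Exact dephasing}

A star marks quantities computed from $P^*$.

\begin{lemma}\label{Lreverse}
For $n\ge0$, the function $g=\nu/((\mu|_S)Q^n)$ on $S$ satisfies
\begin{equation*}
\min g\ge(1-\eps^*(n))\max g.
\end{equation*}
\end{lemma}

\begin{proof}
Let $\varphi$ be the multiple of $\nu/\mu$ with maximum $1$ on $S$. Then
$Q^*\varphi=\lambda\varphi$, so $\lambda^*=\lambda$. Also
$((\mu|_S)Q^n)(y)=\mu(y)h_n^*(y)$. Hence $g$ is a multiple of
\begin{equation*}
\tilde g(y)=\frac{\lambda^n\varphi(y)}{h^*_n(y)}=\nu^*_{y,n}(\varphi).
\end{equation*}
The first expression shows that $\max\tilde g\ge\lambda^n$. Since
$0\le\varphi\le1$, the second shows that
$\max\tilde g-\min\tilde g\le d^*(n)\le\eps^*(n)\max\tilde g$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{Tbias}]
By Lemma~\ref{Lpar}, $\hat w$ is a multiple of $\nu$ on each set. So
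Lemma~\ref{Lreverse} gives $\min_{S_i}\rho\ge(1-\eps_i)\max_{S_i}\rho$.
Adding the lengths of the intervals in Lemma~\ref{Llimit}(ii) on a
logarithmic scale gives
\begin{equation}\label{ratio1}
\rho_-/\rho_+\ge\Lambda.
\end{equation}
Now apply parts (i) and (iii) of that lemma.
\end{proof}

\subsubsection{Rejection dephasing}

\begin{proof}[Proof of Theorem~\ref{Treject}(a)]
Fix $S$ and let $E_S=\sum_{n\ge t}\eps(n)$. It will be shown that
\begin{equation}\label{osc}
\max_S\rho-\min_S\rho\le2E_S\,\rho_+.
\end{equation}
One may assume $E_S<1/2$. For $n\ge t$ and $x\in S$ put
\begin{equation*}
\psi_n(x)=\frac{\hat\chi(x)\,c_{n-t}(x)}{\mu(x)h_t(x)}.
\end{equation*}
By Lemma~\ref{Llimit}(i), \eqref{rev} and Lemma~\ref{Lpar},
\begin{equation*}
0\le\psi_n(x)\le\rho_+\,c_{n-t}(x)\,\nu_{x,t}(k)\le\rho_+.
\end{equation*}
The last inequality is the cancellation which requires $\xi_x=\nu_{x,t}$,
that is, $s=t$. By~\eqref{U} and reversibility, for $y\in S$,
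\begin{equation*}
\hat w(y)=\sum_{n\ge t}\sum_{x\in S}\psi_n(x)\mu(x)Q^n(x,y)
=\mu(y)\sum_{n\ge t}h_n(y)\,\nu_{y,n}(\psi_n).
\end{equation*}
Therefore
\begin{equation*}
\rho(y)=\sum_{n\ge t}H_n(y)\,\nu_{y,n}(\psi_n),\qquad H_n=h_n/h_t\le1.
\end{equation*}
For $n>t$, $H_n$ is the quotient of the functions in Lemma~\ref{Lreverse} at
times $t$ and $n$. Thus for $y,y'\in S$,
\begin{equation*}
H_n(y')\ge(1-\eps(t))(1-\eps(n))H_n(y)\ge(1-E_S)H_n(y).
\end{equation*}
The outer inequality also holds for $n=t$, since $H_t=\one$. It follows that
\begin{equation*}
\rho(y')\ge\sum_{n\ge t}H_n(y')\bigl(\nu_{y,n}(\psi_n)-d(n)\rho_+\bigr)
\ge(1-E_S)\rho(y)-E_S\,\rho_+,
\end{equation*}
which proves~\eqref{osc}. By Lemma~\ref{Llimit}(ii),
\begin{equation}\label{ratio2}
\rho_-/\rho_+\ge1-2\sum_SE_S,
\end{equation}
and Lemma~\ref{Llimit}(iii) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Treject}(b)]
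Here $\nu_{x,t}$ is positive on $S$, so $\nu_{x,t}(k)>0$. Since
$\sum_nQ^n$ converges, Lemma~\ref{Lpar} shows that as $N\to\infty$,
\begin{equation*}
U(x,\cdot)\to U_\infty(x,\cdot)=\nu_{x,t}/\nu_{x,t}(k).
\end{equation*}
By~\eqref{rev}, for $y\in S$,
\begin{equation*}
\chi U_\infty(y)=\sum_{x\in S}\mu(x)Q^t(x,y)=w(y).
\end{equation*}
Hence $\chi U_\infty A=\chi$. As $U_\infty$ is positive on each $S\times S$,
this stationary vector is unique up to scale, by the argument in
Lemma~\ref{Llimit}. Every limit point of $\hat\chi/\hat\chi(\Gamma)$ is
stationary for $U_\infty A$, and so equals $\chi/\chi(\Gamma)$. Therefore
$\hat\mu=\hat\chi UB/(\hat\chi UB\one)\to wB=\mu$.
\end{proof}

\subsubsection{The guaranteed speedup}

\begin{proof}[Proof of Theorem~\ref{Tspeed}(b)]
Since $p\le1/(4\ell)$, one has $\lambda^{-1}\le e^{2p}\le e^{1/(2\ell)}$ and
$\eps(n)\le e^{1-n/(2\ell)}$. With $t=\lceil4\ell L\rceil$ this gives
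\begin{equation*}
\eps(t)\le e^{1-2L},\qquad\sum_{n\ge t}\eps(n)\le3\ell e^{1-2L}.
\end{equation*}
Use~\eqref{ratio1} for exact dephasing and~\eqref{ratio2} for rejection
dephasing, each with its value of $L$. Since $e^{-L}\le1/100$, both give
$\rho_-/\rho_+\ge1-\delta$. So $\bias\le\delta$ and $\rho_+\le2$.

Note that $(t+2)\Phi\le5\ell L\Phi\le5L/R$, and that the stationary chain
enters $S$ at rate $\mu(S)\Phi$. If $X_0\in S$ and $0$ is not settled, there
was an entrance to $S$ at one of the times $-t+1,\ldots,0$. Since
${\mathcal S}$ is a partition, the cost of the Decorrelation Steps per unit
of $T_{sim}$ is
\begin{equation*}
\hat w(B\one-\one)\le2w(B\one-\one)=2(1-w(\Gamma))
\le2\sum_S\mu(S)\,t_S\Phi_S\le10L/R.
\end{equation*}
Parallel Steps in $S$ occur at rate
$\hat\chi(S)\le2\chi(S)\le2\mu(S)\Phi$. A Parallel Step with $\tau$ counted
transitions costs at most $t+2+\tau/N$, including its Dephasing Step. These
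steps therefore cost at most $10L/R+1/N$ per unit of $T_{sim}$.
\end{proof}

\subsection{Proofs of the lower bounds}

A {\em visit} to $S$ is a maximal run of counted transitions which start in
$S$. Its law, given the past, depends only on the entry point. Dephasing
does not change the current set, so $\hat\mu(S)$ is the long run fraction of
counted transitions which belong to visits to $S$. If $k$ is constant on
$S$, a visit has mean length $1/k$, whatever the parameters.

With exact dephasing, Lemma~\ref{Lpar} shows that the expected number of
transitions from $y$ in a visit begun at $x$ is the $(x,y)$ entry of
\begin{equation}\label{Gt}
G_t=\sum_{j<t}Q^j+\frac{h_t\,\nu}p.
\end{equation}
For the true chain the corresponding matrix is $G=(I-Q)^{-1}$.

\subsubsection{Analysis of Example 1}

\begin{proof}[Proof of Theorem~\ref{Tnonrev}]
Take $\kappa=\delta/4$, $\gamma=\delta/3$, $0<\eta\le\gamma/(2R)$, and
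$\beta\in\{\gamma,1/\gamma\}$. On $S_1$ one has $Q=\lambda W$, so
$\nu_{x,n}=W^n(x,\cdot)$ and $p=\Phi=\eta$. Coupling the jumps to $0$ gives
$d(n)\le\kappa^n$. Hence $\ell=1$ and $\eps(n)\le(\delta/2)^n$. The two
singletons have $d=0$ and are left with probability at most $1/(2R)$. So for
every $K\ge1$ the chain is $R$-metastable and satisfies~\eqref{fast}.

Every visit to $S_1$ begins at $0$, and
\begin{equation}\label{streak}
W^j(0,K)=\kappa^K1_{j\ge K},\qquad\nu(K)=\kappa^K.
\end{equation}
A true visit thus ends at $v$ with probability $\eta G(0,K)=q$. Let $\hat q$
be this probability for ParRep. Visits to $S_1$ alternate with visits to $u$
or $v$, so
\begin{equation}\label{masses}
\hat\mu(S_1):\hat\mu(u):\hat\mu(v)=1:\gamma(1-\hat q):\beta\hat q/q.
\end{equation}
The same holds for $\mu$ with $q$ in place of $\hat q$.

{\em Exact dephasing.} Take $\beta=\gamma$, and $K$ so large that
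$\lambda^K\le\gamma^3$. Let $t=t_{S_1}$. By~\eqref{Gt} and~\eqref{streak},
\begin{equation*}
\hat q=\eta G_t(0,K)=\kappa^K\lambda^{\min\{t,K\}}.
\end{equation*}
By~\eqref{masses}, $\mu(S_1)\ge1-2\gamma$, so
$\bias\ge1-2\gamma-\hat\mu(S_1)$.

If $\lambda^t\ge\gamma$, then $t<K$ and
$\beta\hat q/q=\gamma\lambda^{t-K}\ge1/\gamma$. In this case
$\hat\mu(S_1)\le\gamma$ and $\bias\ge1-\delta$. If $\lambda^t<\gamma$, note
that a visit to $S_1$ has mean length $1/\eta$, of which
$(1-\lambda^t)/\eta$ is spent in the Decorrelation Step. In this case
\begin{equation*}
1/\speedup\ge(1-\lambda^t)\hat\mu(S_1)\ge\hat\mu(S_1)-\gamma.
\end{equation*}
This proves (a). If $t$ is given first, choose $\eta$ so small that
$\lambda^t\ge\gamma$. This proves (b) for exact dephasing.

{\em Rejection dephasing.} Fix the parameters and $\eta$, and take
$\beta=1/\gamma$. Then $\mu(v)\ge1-2\gamma$. Generate the motion in $S_1$
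from steps of $W$ and independent exit coins. Which trajectories are
rejected, which replica exits, and when it exits depend only on the coins.
Given the coins, the last position of a visit therefore has law
$W^D(0,\cdot)$, where $D$ is the number of $W$-steps leading to it from the
entry point, including dephasing steps. By~\eqref{streak},
$\hat q=\kappa^K\PP(D\ge K)$.

If the visit has no Parallel Step then $D<t$. Otherwise
$D\le t+s+MT_{poll}$, where the number $M$ of polling intervals satisfies
$\PP(M\ge j)=\lambda^{NT_{poll}(j-1)}$. For $K>t+s$ it follows that
\begin{equation*}
\hat q/q\le\lambda^{N(K-t-s-T_{poll})-K}.
\end{equation*}
Since $N\ge2$, this tends to zero as $K\to\infty$. For large $K$,
\eqref{masses} gives $\hat\mu(v)\le\gamma$, and so $\bias\ge1-\delta$.
\end{proof}

\subsubsection{Analysis of Example 2}

Dephasing is exact here. For $0\le i\le n$, let $J_i$ and $\hat J_i$ be the
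long run rates of the transition $b_i\to a_{i+1}$ for the true chain and for
ParRep, per unit of simulated time. In both cases the reverse transition has
the same rate, since the two alternate. Each such rate is the rate of
transitions from the starting state times the probability of the move. Hence
\begin{equation}\label{flux}
\hat\mu(S_i)=\frac{\hat J_{i-1}}{(1-\alpha_i)(1-r_i)}+\frac{\hat J_i}\eta,
\qquad\hat\mu(b_0)=\frac{\hat J_0}{\eta_0},\qquad
\hat\mu(a_{n+1})=\frac{\hat J_n}{\eta_1},
\end{equation}
and likewise without hats. This holds whether or not the two endpoints are
included in ${\mathcal S}$ as singletons. Put $\zeta_i=\hat J_i/J_i$.

\begin{lemma}\label{Lratchet}
Let $1\le i\le n$, and let $\theta$ be the second eigenvalue of $Q$ on
$S_i$. Then, with $t=t_{S_i}$,
\begin{equation*}
\frac{\zeta_i}{\zeta_{i-1}}
=\frac{1+\theta^t\nu(b_i)(1-\alpha_i)/\alpha_i}{1+\theta^t\nu(a_i)}.
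\end{equation*}
\end{lemma}

\begin{proof}
Write $a,b,\alpha$ for $a_i,b_i,\alpha_i$. The functions annihilated by
$\nu$ form a line on which $Q$ acts as $\theta$. Hence
\begin{equation}\label{theta}
Q^t(I-\one\nu)=\theta^t(I-\one\nu).
\end{equation}
As $\nu G=\nu/p$, equation~\eqref{Gt} gives $G-G_t=Q^t(I-\one\nu)G$, and so
\begin{equation*}
G_t=(1-\theta^t)G+\theta^t\one\nu G.
\end{equation*}
Let $F(x)$ and $F'(x)$ be the probabilities that the true chain, started at
$x$, leaves $S_i$ to the right and to the left. Conditioning on the first
move gives $F(a)=\alpha F(b)$ and $F'(b)=F'(a)/2$. By the formula for $G_t$,
the probabilities that a ParRep visit crosses $S_i$ are
\begin{align*}
\hat F(a)&=(1-\theta^t)F(a)+\theta^t\nu(F)
=F(a)\bigl(1+\theta^t\nu(b)(1-\alpha)/\alpha\bigr),\\
\hat F'(b)&=(1-\theta^t)F'(b)+\theta^t\nu(F')
=F'(b)\bigl(1+\theta^t\nu(a)\bigr).
\end{align*}
Crossings in the two directions alternate. Thus $J_{i-1}F(a)=J_iF'(b)$ and
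$\hat J_{i-1}\hat F(a)=\hat J_i\hat F'(b)$. Dividing these equations gives
the result.
\end{proof}

\begin{proof}[Proof of sharpness in Theorem~\ref{Tbias}]
Take $n=m$ and ${\mathcal S}=\{S_1,\ldots,S_m\}$. Fix $i$, write
$t=t_{S_i}\ge1$, and let $0<\eps'<\eps_i$. For small $\alpha_i$ define $r_i$
by $r_i^t=\alpha_i\eps'/(1-\eps')$. As $\eta\to0$, one has $\lambda\to1$,
$\theta\to r_i$, $\nu(b_i)\to1$, and
\begin{equation*}
\eps_{S_i}(t)\to\frac{r_i^t}{r_i^t+\alpha_i(1-r_i^t)},\qquad
\frac{\zeta_i}{\zeta_{i-1}}\to1+r_i^t\,\frac{1-\alpha_i}{\alpha_i}.
\end{equation*}
As $\alpha_i\to0$ these limits tend to $\eps'$ and $1/(1-\eps')$. So all the
constraints $\eps_{S_i}(t_{S_i})\le\eps_i$ can be met with
$z=\zeta_0/\zeta_m$ arbitrarily close to $\Lambda$.

The local errors, and the ratios $J_i/J_0$ and $\hat J_i/\hat J_0$, do not
depend on $\eta_0$ and $\eta_1$. Let $\eta_0,\eta_1\to0$ with their ratio
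chosen so that $\mu(a_{m+1})/\mu(b_0)=\sqrt z$. By~\eqref{flux}, both
measures concentrate on the two endpoints, and
$\hat\mu(a_{m+1})/\hat\mu(b_0)=1/\sqrt z$. The bias therefore tends to
$(1-\sqrt z)/(1+\sqrt z)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Tspeed}(a)]
At most $N$ transitions are counted per unit of wall clock time, so
$\speedup\le N$. Take $n=m-2$, add the sets $S_0=\{b_0\}$ and
$S_{m-1}=\{a_{m-1}\}$, and let
\begin{equation*}
\alpha_i=r_i=1/2,\qquad\eta=\eta_0=\eta_1=1/(100R).
\end{equation*}
Then all $J_i$ equal a common value $J$. By~\eqref{flux}, each set has mass
$J/\eta$ or $J/\eta+4J$, so
\begin{equation}\label{mass2}
\mu(S_i)\ge J/\eta\ge1/(2m).
\end{equation}

{\em The chain is $R$-metastable.} This is clear for the two singletons. On
a two-point set, $\lambda\ge Q(b_i,b_i)=1-2\eta$ and
$\lambda+\theta=3/2-2\eta$. Thus $p\le2\eta$ and $1/4\le\theta\le1/2$. Also
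$\Phi=2J/\mu(S_i)\le2\eta$. By~\eqref{theta}, which holds for every
exponent,
\begin{equation*}
\nu_{x,j}-\nu=\theta^j\,\frac{I(x,\cdot)-\nu}{h_j(x)}.
\end{equation*}
Since $h_j\ge(1-2\eta)^j/4$, this gives $d(j)\le4(0.52)^j$. The right side
is at most $e^{1-j/2}$ for $j\ge3$, and $d(j)\le1$ covers $j\le2$. So
$\ell\le2$, as needed.

{\em Small bias forces long decorrelation times.} Write $t_i=t_{S_i}$. From
$\nu(a_i)/4\le p$ one gets $\nu(a_i)\le8\eta$, and Lemma~\ref{Lratchet}
gives
\begin{equation}\label{push}
\zeta_i/\zeta_{i-1}\ge1+4^{-t_i}/2.
\end{equation}
In particular $\zeta_i$ increases with $i$. By~\eqref{flux},
$\hat\mu(S_i)/\mu(S_i)$ lies in $[\zeta_{i-1},\zeta_i]$ for the two-point
sets, and equals $\zeta_0$ and $\zeta_{m-2}$ at the two ends.

Let $i_0=\lfloor m/3\rfloor\ge m/5$. By~\eqref{mass2}, the first $i_0$ sets
have total mass at least $1/10$, as do the last $i_0$. If $\bias\le\delta$,
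it follows that
\begin{equation*}
\zeta_{i_0-1}\ge1-10\delta,\qquad\zeta_{m-i_0-1}\le1+10\delta.
\end{equation*}
The ratio of these bounds is at most $1+40\delta$, so~\eqref{push} gives
\begin{equation*}
\sum_{i=i_0}^{m-i_0-1}4^{-t_i}\le80\delta<1.
\end{equation*}
The sum has at least $m/3$ terms, each with $t_i\ge1$. At least $m/6$ of
them satisfy $4^{-t_i}\le480\delta/m$. For those indices,
$L\le\log480+t_i\log4\le8t_i$.

{\em Long decorrelation times limit the speedup.} For each such index,
ParRep enters $S_i$ at $b_i$ at rate $\hat J_i\ge J/2\ge\eta/(4m)$. After
each entry, the expected number of transitions made from $b_i$ in the
Decorrelation Step during that visit is at least
\begin{equation*}
\sum_{j<t_i}(1-2\eta)^j\ge\frac12\min\left\{t_i,\frac1{2\eta}\right\}.
\end{equation*}
Consequently
\begin{equation*}
\frac1{\speedup}\ge\frac m6\cdot\frac\eta{4m}\cdot\frac12
\min\left\{\frac L8,\frac1{2\eta}\right\}
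=\min\left\{\frac L{38400R},\frac1{96}\right\}.\qedhere
\end{equation*}
\end{proof}

\subsubsection{Analysis of Example 3}

\begin{proof}[Proof of Theorem~\ref{Treject}(c)]
Here $s,t\ge1$ and $s\ne t$. Let $\omega$ be small and $N\ge1/\omega$. The
positive constants $c,C$ below may depend on $s,t,\delta$, but not on
$\omega$ or $N$.

{\em The local errors.} Every state of $S_1$, including $b$, moves to $b$
with probability at least $1-3\kappa$. If $\max h_n\le2h_n(b)$, then
\begin{equation*}
(1-3\kappa)h_n(b)\le h_{n+1}(x)\le(1+3\kappa)h_n(b),\qquad x\in S_1.
\end{equation*}
By induction, both statements hold for all $n$. Conditioned on staying in
$S_1$ up to a fixed time, the chain is a time inhomogeneous Markov chain
with kernels $Q(x,y)h_n(y)/h_{n+1}(x)$. Each kernel puts mass at least
$1-6\kappa$ on $b$. Thus $d(n)\le(6\kappa)^n$, and $\nu_{x,n}(b)\ge1/2$ for
$n\ge1$. Since $\lambda\ge1/2$, one has $\eps(n)\le(\delta/2)^n$,
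and~\eqref{fast} holds.

{\em The lengths of visits.} By~\eqref{U}, $U(x,\cdot)$ is a nonnegative
combination of the $\nu_{x,n}$ with $n\ge s$, so at least half of its mass
is on $b$. Also $\omega U(x,b)\le Uk(x)=1$. So a visit to $S_1$ has mean
length at most $t+2/\omega$. A visit to $u$ has mean length at most
$1/\omega$. As $P(v,0)=\kappa\omega^{t+3}/\delta$, a visit to $v$ has mean
length at least $c\,\omega^{-t-3}$.

{\em The frequency of visits to $v$.} In the limit $\omega=0$, a trajectory
from state $1$ either falls to $b$ and stays there, or follows
$1,2,\ldots,t+1,u$ and leaves at step $t+1$. The transition probabilities
are polynomials in $\omega$ and $s\ne t$, so $Q^sk(1)\le C\omega$. Since
$h_s(1)\ge(1-3\kappa)^s$, this gives $\nu_{1,s}(k)\le C\omega$. By
Lemma~\ref{Lpar} with $T_{poll}=1$ and $N\ge1/\omega$, it follows that
$c_0(1)\ge c/\omega$. The path $1,0,\ldots,0$ shows that
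$\nu_{1,s}(0)\ge\kappa^s\omega$. So after a Decorrelation Step ending at
$1$, the Parallel Step exits to $v$ with probability
\begin{equation*}
U(1,0)\,\kappa\ge c_0(1)\,\nu_{1,s}(0)\,\kappa\ge c.
\end{equation*}
Since $P(u,t+1)=\kappa\omega^2$ and $P(u,b)=\omega$, a departure from $u$
goes to $t+1$ with probability at least $c\,\omega$. With probability
$(\kappa\omega)^t$ the next $t$ transitions lead directly to $1$, where the
Decorrelation Step ends. Hence the long run rates $n_u,n_v$ of visits to $u$
and $v$ satisfy $n_v\ge c\,\omega^{t+1}n_u$.

Visits to $S_1$ occur at rate $n_u+n_v$. Combining these estimates,
\begin{equation*}
\frac{1-\hat\mu(v)}{\hat\mu(v)}
\le C\,\frac{(n_u+n_v)\,\omega^{-1}}{n_v\,\omega^{-t-3}}\le C\omega.
\end{equation*}
On the other hand $\mu(v)\le\delta/2$. For small enough $\omega$, therefore,
$\bias\ge1-\delta$ for all $N\ge1/\omega$.
\end{proof}

\end{document}
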